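# The inertial Halpern-type forward–backward method beyond 2-uniformly convex Banach spaces, with the exact step-size window in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial Halpern-type forward–backward algorithm of Adamu et al. approximates a zero of $A+B$, with $A$ inverse strongly monotone and $B$ maximal monotone, in 2-uniformly convex and uniformly smooth spaces. This excludes $L_p$ for $p>2$. Assuming that a zero exists, we prove that the same algorithm converges strongly in every uniformly convex and smooth space, and for every continuous monotone $A$ of at most linear growth. The anchor weights must lie in a window determined by the step sizes and a modulus of the space, and conditions on their variation and on the inertia must hold. Admissible parameters always exist. We also show that, for constant inertia and relaxation, step sizes bounded away from zero can fail in every such space that is not 2-uniformly convex. In $L_p$, $2<p<\infty$, take admissible constant inertia and relaxation, step sizes proportional to $n^{-s}$ and anchor weights proportional to $n^{-t}$. Then convergence to the generalized projection of the anchor holds for all inverse strongly monotone problems and all starting data if and only if $s<t\le1$ and $t<sp/(p-2)$.

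**MSC:** 47H05; 47J25; 46B20; 65K15

**Keywords:** Monotone inclusion; Forward–backward splitting; Halpern iteration; Inertia; Uniform convexity

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$ and normalized duality map $J$. Given a monotone operator $A:E\to E^*$ and a maximal monotone operator $B:E\to2^{E^*}$, we study the problem
$$\text{find } u\in E \text{ with } 0\in(A+B)u, \tag{1}$$
whose solution set is denoted by $\Omega$. Composite convex minimization and variational inequalities are its main instances. In Hilbert spaces the standard method is forward–backward splitting [1]. It is often combined with Halpern's anchor [2], which gives strong convergence, and with an inertial step [3].

Shehu [4] and Kimura and Nakajo [5] carried splitting methods over to 2-uniformly convex and uniformly smooth spaces. In that setting, Adamu et al. [6] proposed the algorithm
$$\begin{cases}y_n=J^{-1}\big(Jw_n+\mu_n(Jw_n-Jw_{n-1})\big),\\ z_n=(J+\lambda_nB)^{-1}(Jy_n-\lambda_nAy_n),\\ w_{n+1}=J^{-1}(a_nJv+b_nJy_n+c_nJz_n),\end{cases}\tag{2}$$
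where $v,w_0,w_1\in E$ and $a_n+b_n+c_n=1$. With $\phi$ and $\Pi_\Omega$ as in Sect. 2, their result is the following.

**Theorem 1.1** ([6, Theorem 3.3]) *Let $E$ be uniformly smooth and 2-uniformly convex, with $\phi(x,y)\ge\gamma\|x-y\|^2$. Let $A$ be $\alpha$-inverse strongly monotone and $\Omega\neq\emptyset$. Suppose that $a_n,b_n,c_n\in(0,1)$, $a_n\to0$, $\sum a_n=\infty$, $\inf c_n>0$ and $0<\inf\lambda_n\le\sup\lambda_n<2\alpha\gamma$. Suppose also that $0<\mu_n\le\mu<1$ and that $\sum\mu_n\|Jw_n-Jw_{n-1}\|^2$ and $\sum\mu_n\phi(w_n,w_{n-1})$ are finite. Then $w_n\to\Pi_\Omega v$.*

We have added the condition $\sum a_n=\infty$ and the uniform bounds on $c_n$ and $\lambda_n$, which the proof in [6] uses but the printed statement omits.

The motivation given in [6] concerns $L_p$ with $p>3$, and these spaces are not 2-uniformly convex. Later variants [7, 8] keep 2-uniform convexity, and [9] uses a strongly convex Bregman kernel in its place.

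Several results do go beyond this geometry.

- Bredies [10] treats minimization problems.
- Combettes and Nguyen [11] use the resolvents of both operators.
- Bùi and Combettes [12] assume that $A$ is dominated by the Bregman distance. Inverse strong monotonicity does not imply this for $\phi$ in $L_p$, $p>2$.
- Iterative regularization [13, 14] handles general monotone operators by means of vanishing steps and slowly varying regularization parameters.

To our knowledge, it was not known for which parameters algorithm (2) converges outside 2-uniformly convex spaces.

This paper addresses that question. Theorem 3.4 contains Theorem 1.1 and holds in every uniformly convex and smooth space. Its main hypothesis is the window
$$\psi(K'\lambda_n)\ll a_n/c_n\ll\lambda_n,$$
where $\psi$ is a modulus of the space and $K'$ depends on $A$. The theorem also relaxes inverse strong monotonicity and the summability rule for the inertia. Theorem 3.6 shows that vanishing steps cannot be avoided without 2-uniform convexity. Theorem 3.7 and Corollary 3.8 show that the window is exact in $L_p$, $p>2$, for inverse strongly monotone operators and power-type parameters.

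Some ingredients come from earlier work. Comparison with the regularized solution is the basic device of [13, 14], and the case $\beta=1$ of our theorem is close to those results. The bounded variation condition (C3)(a) follows the Hilbert space theory of Cominetti, Peypouquet and Sorin [15]. The three-point condition (3) is modelled on [12]. The weights $r_n$ in Lemma 3.3 are those of Attouch and Cabot [16], and the link between inertia and averaging is discussed in [17]. The bound on $b_n$ that permits constant inertia is the real-root condition for a scalar inertial recurrence; compare [18, Example 10].

## 2 Preliminaries

Throughout, $E$ is uniformly convex and smooth. Then $J$ is a strictly monotone, homogeneous, norm-to-weak* continuous bijection onto $E^*$. If $E$ is uniformly smooth, $J$ is uniformly continuous on bounded sets. We write $[t]_+=\max\{t,0\}$ and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
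The following properties are standard [14].

- P1: $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$.
- P2: $\phi(x,J^{-1}(\cdot))$ is convex on $E^*$.
- P3: $\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle z-x,Jy-Jz\rangle$.

For a nonempty closed convex set $C$, the generalized projection $\Pi_Cv$ is the unique minimizer of $\phi(\cdot,v)$ on $C$, and $N_C$ is the normal cone operator.

The space $E$ is *$q$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\epsilon^q$. The space $L_p$, $1<p<\infty$, has this property with $q=\max\{p,2\}$. Moreover, $E$ is 2-uniformly convex if and only if $E^*$ is 2-uniformly smooth [19].

**Lemma 2.1** ([20]) *If one of $\{x_n\}$, $\{y_n\}$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.2** ([21]) *If $B$ is maximal monotone and $\lambda>0$, then $(J+\lambda B)^{-1}$ is single-valued and defined on all of $E^*$. If $A:E\to E^*$ is continuous and monotone, then $A+B$ is maximal monotone. If $A_0$ is continuous and monotone on a nonempty closed convex set $C$, then $A_0+N_C$ is maximal monotone.*

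**Lemma 2.3** ([22]) *If $E$ is $q$-uniformly convex, there is $\gamma>0$ such that $\phi(x,y)\ge\gamma\|x-y\|^q$ whenever $\|x\|,\|y\|\le1$.*

The next lemma is a standard fact about Tikhonov regularization.

**Lemma 2.4** *Let $A+B$ be maximal monotone, $\Omega\ne\emptyset$ and $w=\Pi_\Omega v$. For every $\Delta>0$ there are $\omega>0$ and $x\in E$ such that*
$$\omega(Jv-Jx)\in(A+B)x,\qquad \phi(x,v)\ge\phi(w,v)-\Delta .$$

*Proof* Let $x_\omega=(J+\omega^{-1}(A+B))^{-1}Jv$. Monotonicity and P3 give $\phi(x_\omega,v)\le\phi(w,v)$. So $\{x_\omega\}$ is bounded, and $\omega(Jv-Jx_\omega)\to0$ as $\omega\to0$. By maximality, all weak cluster points of $x_\omega$ as $\omega\to0$ lie in $\Omega$. Since $\phi(\cdot,v)$ is weakly lower semicontinuous, $\liminf_{\omega\to0}\phi(x_\omega,v)\ge\phi(w,v)$. □

We also need a variant of the lemmas of Maingé [23] and of Saejung and Yotkaew [24].

**Lemma 2.5** *Let $\Lambda_n,\alpha_n,e_n\ge0$, $\sum\alpha_n=\infty$, $\sum e_n<\infty$, $h_n\in\mathbb R$, $\eta\ge0$ and*
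$$\Lambda_{n+1}\le\Lambda_n-\alpha_nh_n+e_n .$$
*Suppose that $\limsup_k\Lambda_{n_k+1}\le\eta$ along every subsequence with $\limsup_kh_{n_k}\le0$. Then $\limsup_n\Lambda_n\le\eta$.*

*Proof* Fix $\eta'>\eta$. There is $\delta>0$ such that, for large $n$, $\Lambda_{n+1}>\eta'$ implies $h_n\ge\delta$; otherwise a subsequence would contradict the hypothesis. Since $\sum\alpha_n=\infty$, it follows that $\Lambda_n\le\eta'$ infinitely often. Also $\Lambda_{n+1}\le\max\{\eta',\Lambda_n+e_n\}$ for large $n$. Hence $\limsup\Lambda_n\le\eta'$. □

**Definition 2.6** Let $\beta\in[1,2]$ and $K>0$. A continuous map $A:E\to E^*$ is of *class $(\beta,K)$* if
$$\langle z-x,Ay-Ax\rangle\ge-K(1+\|x\|+\|y\|)^{2-\beta}\|z-y\|^\beta\qquad\forall x,y,z\in E. \tag{3}$$

Taking $z=y$ shows that such a map is monotone. The inequality
$$\langle z-x,Ay-Ax\rangle\ge\langle y-x,Ay-Ax\rangle-\|z-y\|\,\|Ay-Ax\|$$
gives two examples.

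- If $A$ is $\alpha$-inverse strongly monotone, that is, $\langle y-x,Ay-Ax\rangle\ge\alpha\|Ay-Ax\|^2$, then $A$ is of class $(2,1/(4\alpha))$.
- If $A$ is continuous and monotone with $\|Ax\|\le K_0(1+\|x\|)$, then $A$ is of class $(1,2K_0)$. This includes all Lipschitz monotone maps.

## 3 Main result

In (2) we always assume $a_n,c_n,\lambda_n>0$, $b_n\ge0$, $a_n+b_n+c_n=1$ and $0\le\mu_n\le\mu<1$. For the exponent $\beta$ in (3), define
$$\psi(\lambda)=\sup\{\lambda\|z-y\|^\beta-\phi(z,y):\ \|y\|,\|z\|\le1\},\qquad\lambda\ge0 .$$

**Lemma 3.1** *The function $\psi$ is nonnegative, and $\psi(\lambda)/\lambda$ is nondecreasing and tends to $0$ as $\lambda\to0$. If $E$ is $q$-uniformly convex and $q>\beta$, then $\psi(\lambda)\le C\lambda^{q/(q-\beta)}$ for a constant $C$. If $q=\beta=2$, then $\psi$ vanishes on $[0,\gamma]$.*

*Proof* The first two properties follow from the definition. Given $\epsilon>0$, Lemma 2.1 bounds $\phi(z,y)$ below by a positive constant when $y,z$ lie in the unit ball and $\|z-y\|\ge\epsilon$. Hence $\psi(\lambda)\le\lambda\epsilon^\beta$ for small $\lambda$. The remaining assertions follow from $\psi(\lambda)\le\sup_{t\ge0}(\lambda t^\beta-\gamma t^q)$. □

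**Lemma 3.2** *Let $A$ be of class $(\beta,K)$, $K'>2K$ and $\rho=2K/K'$. Put $T_n(x)=(1+\|x\|+\|y_n\|+\|z_n\|)^2$. For every $x^*\in(A+B)x$,*
$$\lambda_n\langle z_n-x,x^*\rangle\le\langle z_n-x,Jy_n-Jz_n\rangle+\lambda_nK\,T_n(x)^{1-\beta/2}\|z_n-y_n\|^\beta, \tag{4}$$
$$\phi(x,y_n)-\phi(x,z_n)\ge(1-\rho)\phi(z_n,y_n)+2\lambda_n\langle z_n-x,x^*\rangle-\psi(K'\lambda_n)T_n(x). \tag{5}$$

*Proof* We have $\lambda_n^{-1}(Jy_n-Jz_n)-Ay_n\in Bz_n$ and $x^*-Ax\in Bx$. Monotonicity of $B$ and (3) give (4).

Divide $y_n$ and $z_n$ by $T_n(x)^{1/2}$ and apply the definition of $\psi$. By homogeneity,
$$K'\lambda_nT_n(x)^{1-\beta/2}\|z_n-y_n\|^\beta\le\phi(z_n,y_n)+\psi(K'\lambda_n)T_n(x).$$
By P3, the left side of (5) equals $\phi(z_n,y_n)+2\langle z_n-x,Jy_n-Jz_n\rangle$. Combining these two facts with (4) gives (5). □

To treat the inertial step, put $\theta=(1-\mu)/2$ and
$$u_n=J^{-1}\Big(Jw_n+\frac{\mu_n}{\theta}(Jw_n-Jw_{n-1})\Big),\qquad r_n=1+\mu_{n+1}+\mu_{n+1}\mu_{n+2}+\cdots,$$
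$$\Gamma_n(x)=(1-\theta r_n)\phi(x,w_n)+\theta r_n\phi(x,u_n).$$
Then $r_n=1+\mu_{n+1}r_{n+1}$ and $1\le r_n\le1/(2\theta)$. In particular, $\Gamma_n(x)\ge\frac12\phi(x,w_n)$. Finally, let
$$m(b)=\frac{(1-\mu^2)b}{4-2(1+\mu)b},\qquad D_n=\phi\Big(J^{-1}\big(Jw_n+\tfrac{\mu}{\theta}(Jw_n-Jw_{n-1})\big),\,w_{n-1}\Big).$$

**Lemma 3.3** *Let $e_n=\theta^{-2}[\mu_{n+1}-m(b_n)]_+D_{n+1}$. For every $x\in E$,*
$$\begin{aligned}\Gamma_{n+1}(x)\le\Gamma_n(x)&-r_na_n\big[\phi(x,y_n)+\phi(u_{n+1},v)-\phi(x,v)\big]\\&-r_nc_n\big[\phi(x,y_n)-\phi(x,z_n)+\phi(u_{n+1},z_n)\big]+e_n .\end{aligned}\tag{6}$$

*Proof* Put $\tau=\mu_{n+1}/\theta$, $\sigma=1/(1+\tau)$ and $k=(1-\theta)b_n-(1-\sigma)$. The definitions give
$$Jy_n=(1-\theta)Jw_n+\theta Ju_n,\qquad Jw_{n+1}=(1-\sigma)Jw_n+\sigma Ju_{n+1},$$
and therefore
$$\sigma Ju_{n+1}=a_nJv+c_nJz_n+\theta b_nJu_n+kJw_n. \tag{7}$$
The coefficients on the right of (7) add up to $\sigma$.

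Write $P_n=\phi(x,w_n)$ and $S_n=\phi(x,u_n)$. By P2,
$$Q:=(1-\theta)P_n+\theta S_n\ge\phi(x,y_n),\qquad R:=(1-\sigma)P_n+\sigma S_{n+1}\ge P_{n+1}.$$
We have $\Gamma_n(x)=P_n+r_n(Q-P_n)$, $S_{n+1}-R=\tau(R-P_n)$ and $\theta r_{n+1}\tau=r_n-1$. Hence
$$\Gamma_{n+1}(x)\le R+\theta r_{n+1}(S_{n+1}-R)=P_n+r_n(R-P_n)=\Gamma_n(x)+r_n(R-Q). \tag{8}$$

If real numbers $p_i$ satisfy $(\sum p_i)Ju=\sum p_iJx_i$, then P3 yields
$$\Big(\sum p_i\Big)\phi(x,u)=\sum p_i\big[\phi(x,x_i)-\phi(u,x_i)\big].$$
Apply this to (7) and add $(1-\sigma)P_n$. We obtain
$$R\le a_n[\phi(x,v)-\phi(u_{n+1},v)]+c_n[\phi(x,z_n)-\phi(u_{n+1},z_n)]+b_nQ+[-k]_+\phi(u_{n+1},w_n).$$
Here $b_nQ\le Q-(a_n+c_n)\phi(x,y_n)$. In view of (8), it remains to bound the last term.

A direct computation gives
$$-k=\frac{\sigma(1-(1-\theta)b_n)}{\theta}\big(\mu_{n+1}-m(b_n)\big),$$
so $[-k]_+\le\theta^{-1}[\mu_{n+1}-m(b_n)]_+$. Next, let $x_t=J^{-1}(Jw_n+t(Jw_{n+1}-Jw_n))$. For $0\le s\le t$, P3 and the monotonicity of $J^{-1}$ give
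$$\phi(x_t,w_n)-\phi(x_s,w_n)=\phi(x_t,x_s)+2s\langle x_t-x_s,Jw_{n+1}-Jw_n\rangle\ge0 .$$
Taking $s=1+\tau$ and $t=1+\mu/\theta$ shows that $\phi(u_{n+1},w_n)\le D_{n+1}$. Since $r_n\le1/\theta$, inequality (6) follows. □

**Theorem 3.4** *Let $E$ be a uniformly convex and smooth real Banach space. Let $A$ be of class $(\beta,K)$, let $B$ be maximal monotone, and assume $\Omega\ne\emptyset$. Put $\varepsilon_n=a_n/(c_n\lambda_n)$ and suppose that:*

- (C1) *$\{\lambda_n\}$ is bounded, $\sum a_n=\infty$ and $\varepsilon_n\to0$;*
- (C2) *$c_n\psi(K'\lambda_n)/a_n\to0$ for some $K'>2K$;*
- (C3) *either (a) $\sum[\varepsilon_{n+1}-\varepsilon_n]_+<\infty$, or (b) $\inf\lambda_n>0$ and $E$ is uniformly smooth;*
- (C4) *$\sum_{n\ge2}[\mu_n-m(b_{n-1})]_+D_n<\infty$.*

*Then the sequence $\{w_n\}$ generated by (2) converges strongly to $w=\Pi_\Omega v$.*

*Proof* Put $\delta_n=a_n/c_n$. By (C1) and (C2), the quantities $\delta_n$, $a_n$ and $\psi(K'\lambda_n)$ tend to $0$. By (C4), $\sum e_n<\infty$. Define
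$$W_n=(1-\rho)\phi(z_n,y_n)+\phi(u_{n+1},z_n),$$
$$H_n(x)=\phi(x,y_n)+\phi(u_{n+1},v)-\phi(x,v)+\frac{W_n}{\delta_n}-\frac{\psi(K'\lambda_n)}{\delta_n}T_n(x).$$
Inserting (5) into (6) gives, whenever $x^*\in(A+B)x$,
$$\Gamma_{n+1}(x)\le\Gamma_n(x)-a_nr_n\Big[H_n(x)+\frac2{\varepsilon_n}\langle z_n-x,x^*\rangle\Big]+e_n. \tag{9}$$

*Step 1. Boundedness.* Let $M_n=\|y_n\|+\|z_n\|+\|u_{n+1}\|$. For large $n$ we have $(1-\rho)/\delta_n\ge1$. So P1 and the Cauchy–Schwarz inequality give
$$\phi(w,y_n)+\frac{W_n}{\delta_n}\ge(\|y_n\|-\|w\|)^2+(\|z_n\|-\|y_n\|)^2+(\|u_{n+1}\|-\|z_n\|)^2\ge\frac{(M_n-3\|w\|)^2}{14}.$$
By (C2), there is therefore $M$ such that $H_n(w)\ge0$ whenever $n$ is large and $M_n\ge M$.

If instead $M_n\le M$, then $\|u_{n+1}\|\le M$ and $\|w_{n+1}\|\le\|v\|+M$. In that case $\Gamma_{n+1}(w)$ is at most a constant $M'$. Using (9) with $(x,x^*)=(w,0)$, we get, for large $n$,
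$$\Gamma_{n+1}(w)\le\max\{M',\Gamma_n(w)+e_n\}.$$
Thus $\{w_n\}$ is bounded, and so are $\{y_n\}$ and $\{u_n\}$. Finally, (5) gives
$$(\|z_n\|-\|w\|)^2\le\phi(w,y_n)+\psi(K'\lambda_n)T_n(w).$$
Since $\psi(K'\lambda_n)\to0$, the sequence $\{z_n\}$ is bounded too.

*Step 2. A second comparison point.* Fix $\eta>0$. Since $\phi(w,\cdot)$ is continuous, there is $d>0$ such that $\|u-w\|\le d$ implies $\phi(w,u)\le\eta$. By Lemma 2.1, there is $\Delta>0$ such that $\phi(w,y)\le2\Delta$ implies $\|y-w\|\le d/2$. Take $\omega$ and $x$ from Lemma 2.4, and put $x^*=\omega(Jv-Jx)$.

In case (a) of (C3), define
$$\Lambda_n=\Gamma_n(w)+\frac{\varepsilon_n}{\omega}\Gamma_n(x),\qquad h_n=H_n(w)+\frac{\varepsilon_n}{\omega}H_n(x)+2\langle z_n-x,Jv-Jx\rangle .$$
Add (9) for $(w,0)$ to $\varepsilon_n/\omega$ times (9) for $(x,x^*)$. This gives
$$\Lambda_{n+1}\le\Lambda_n-a_nr_nh_n+e_n', \tag{10}$$
where
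$$e_n'=\Big(1+\frac{\varepsilon_n}{\omega}\Big)e_n+\frac{[\varepsilon_{n+1}-\varepsilon_n]_+}{\omega}\,\Gamma_{n+1}(x).$$
By Step 1, $\sum e_n'<\infty$.

In case (b), define $\Lambda_n=\Gamma_n(w)$ and $h_n=H_n(w)$. Then (10) holds with $e_n'=e_n$.

*Step 3. Convergence.* Consider a subsequence along which $\limsup h_n\le0$. Limits are taken along it until Lemma 2.5 is applied.

By Step 1, $H_n(x)$ is bounded below and $h_n\ge W_n/\delta_n-C$ for a constant $C$. Hence $W_n\to0$, and Lemma 2.1 gives
$$\|z_n-y_n\|\to0,\qquad\|u_{n+1}-z_n\|\to0. \tag{11}$$
We claim that
$$\limsup\big[\phi(w,y_n)+\phi(u_{n+1},v)-\phi(w,v)+2\langle z_n-x,Jv-Jx\rangle\big]\le0. \tag{12}$$
In case (a), this follows from the definition of $h_n$, from (C2), and from $\liminf\varepsilon_nH_n(x)\ge0$. In case (b), uniform smoothness gives $Jy_n-Jz_n\to0$. Then (4) yields $\limsup\langle z_n-x,Jv-Jx\rangle\le0$, and (12) follows again.

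By P3,
$$\phi(u_{n+1},v)+2\langle u_{n+1}-x,Jv-Jx\rangle=\phi(u_{n+1},x)+\phi(x,v)\ge\phi(w,v)-\Delta .$$
Together with (11) and (12), this gives $\limsup\phi(w,y_n)\le\Delta$. So $y_n$, $z_n$ and $u_{n+1}$ eventually lie within distance $d$ of $w$. By P2, we then have $\phi(w,w_{n+1})\le a_n\phi(w,v)+\eta$. Since $\varepsilon_n\to0$, we conclude that $\limsup\Lambda_{n+1}\le\eta$.

Lemma 2.5 now gives $\limsup\Lambda_n\le\eta$ along the whole sequence, and so $\limsup\phi(w,w_n)\le2\eta$. As $\eta$ was arbitrary, $w_n\to w$ by Lemma 2.1. □

**Remark 1**

- *Theorem 1.1 is a special case.* Take $\beta=2$, $K=1/(4\alpha)$ and $K'=\gamma/\sup\lambda_n$. Then $\psi(K'\lambda_n)=0$, and (C1)–(C3) hold. Moreover,
$$\phi(x,y)=2\langle x-y,Jx-Jy\rangle-\phi(y,x)\le\gamma^{-1}\|Jx-Jy\|^2 .$$
So $D_n$ is at most a constant times $\|Jw_n-Jw_{n-1}\|^2$, and (C4) holds.
- *Constant inertia is allowed.* We have $m(b)\ge\mu$ exactly when $b\ge4\mu/(1+\mu)^2$. If every $b_n$ satisfies this bound, (C4) holds for arbitrary $\mu_n\in[0,\mu]$. In general, (C4) can be enforced by choosing $\mu_n\le\min\{\mu,\,m(b_{n-1})+\vartheta_n/D_n\}$ with $\sum\vartheta_n<\infty$, where $\vartheta_n/0=\infty$.
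- *Admissible parameters exist in every $E$.* Take $\beta=1$ and let $\chi(\lambda)=\psi(\lambda)/\lambda\le2$. Put
$$\lambda_n=n^{-1/2},\quad\varepsilon_n=\tfrac12\max\{n^{-1/2},\chi(n^{-1/4})^{1/2}\},\quad c_n=\tfrac18,\quad a_n=\tfrac18\varepsilon_n\lambda_n,\quad\mu_n=\mu=\tfrac13 .$$
Then $\varepsilon_n\downarrow0$, $\sum a_n=\infty$ and $b_n\ge3/4$. For every $K'$, the ratio in (C2) is eventually at most $4K'\varepsilon_n$. This choice depends only on $E$, and it works for all continuous monotone $A$ of at most linear growth.

For the remaining results we use constant inertia and relaxation:
$$\mu_n\equiv\mu\in[0,1),\qquad b_n\equiv b\in[0,1),\qquad c_n=1-b-a_n>0. \tag{13}$$
We say that (2) is *started at $n_0$* if $w_{n_0-1}$ and $w_{n_0}$ are prescribed and the recursion is run for $n\ge n_0$. Theorem 3.4 applies for every $n_0$, since its conditions are unaffected by deleting finitely many terms.

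**Corollary 3.5** *Let $E$ be $q$-uniformly convex and smooth, let $A$ be of class $(\beta,K)$, let $B$ be maximal monotone, and assume $\Omega\neq\emptyset$. Assume (13) with $b\ge4\mu/(1+\mu)^2$. Let $\lambda_n=\lambda n^{-s}$ and $a_n=an^{-t}$, where $\lambda>0$ and $0<a<1-b$. If*
$$0<s<t\le1\qquad\text{and}\qquad(q-\beta)t<qs,$$
*then $w_n\to\Pi_\Omega v$.*

*Proof* Here $\varepsilon_n$ decreases to $0$ and $\sum a_n=\infty$. Lemma 3.1 gives (C2), and Remark 1 gives (C4). □

We now show that the steps must be allowed to vanish.

**Theorem 3.6** *Suppose that $E$ is uniformly convex and smooth but not 2-uniformly convex. Let $\alpha>0$, and assume (13), $a_n\to0$ and $\inf\lambda_n>0$. Then there are an affine $\alpha$-inverse strongly monotone $A$, a normal cone operator $B$ and a point $v$ with the following properties. The set $\Omega$ is nonempty, and for every large $n_0$, algorithm (2) started at $n_0$ from suitable points does not converge.*

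*Proof* For every $M>0$ there are $\xi,\zeta\in E^*$ such that the strictly increasing function $\varphi(t)=\langle J^{-1}(\xi+t\zeta),\zeta\rangle$ satisfies
$$\varphi(1)-\varphi(-1)>M\|\zeta\|^2. \tag{14}$$
Indeed, otherwise we would have, for all $\xi,\zeta$,
$$\|\xi+\zeta\|^2+\|\xi-\zeta\|^2-2\|\xi\|^2=2\int_0^1(\varphi(t)-\varphi(-t))\,dt\le M\|\zeta\|^2 ,$$
and $E^*$ would be 2-uniformly smooth.

Put $t_*=2/(1+2\mu)$ and $T=(t_*+2b)/(1-b)$. Use (14) with $M=2\alpha(3+T)/\inf\lambda_n$, and let $\bar\varphi=(\varphi(1)+\varphi(-1))/2$. Define
$$Ax=\frac{\langle x,\zeta\rangle-\bar\varphi}{\alpha\|\zeta\|^2}\,\zeta,\qquad C=\{x:\varphi(-T)\le\langle x,\zeta\rangle\le\varphi(T)\},\qquad B=N_C,\qquad Jv=\xi .$$
Then $A$ is $\alpha$-inverse strongly monotone. The set $\Omega$ consists of the minimizers of $(\langle x,\zeta\rangle-\bar\varphi)^2$ on $C$, so it is nonempty.

Suppose that $Jy_n=\xi+t'\zeta$ with $1\le t'\le3$. By (14), $Jy_n-\lambda_nAy_n=\xi+t''\zeta$ with $t''\le-T$. The vector $(t''+T)\zeta$ is normal to $C$ at $J^{-1}(\xi-T\zeta)$, so $Jz_n=\xi-T\zeta$. Symmetrically, $-3\le t'\le-1$ gives $Jz_n=\xi+T\zeta$.

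Write $Jw_n=\xi+((-1)^nt_*+\epsilon_n)\zeta$, and start with $\epsilon_{n_0-1}=\epsilon_{n_0}=0$. As long as $|\epsilon_{n-1}|,|\epsilon_n|\le1/3$, the coefficient $t'$ lies within $1$ of $2(-1)^n$. Therefore
$$\epsilon_{n+1}=b\big((1+\mu)\epsilon_n-\mu\epsilon_{n-1}\big)+(-1)^nTa_n .$$
Both roots of $r^2-b(1+\mu)r+b\mu$ lie in the open unit disc, and $a_n\to0$. So for large $n_0$, the solution of this recurrence stays in $[-1/3,1/3]$ and tends to $0$. Thus $Jw_{2k}\to\xi+t_*\zeta$ and $Jw_{2k+1}\to\xi-t_*\zeta$, and $\{w_n\}$ does not converge. □

For $\beta=2$ and $E=L_p$, $p>2$, Lemma 3.1 shows that (C2) holds when $\lambda_n^{p/(p-2)}=o(a_n)$. The next theorem shows that this cannot be weakened to $O(a_n)$. In the example, the forward step sustains a small oscillation, and $B$ turns that oscillation into a drift along $\Omega$.

**Theorem 3.7** *Let $2<p<\infty$, let $E$ be an $L_p$ space of dimension at least two, and let $\alpha>0$. Assume (13), $a_n\to0$ and $\sum a_n=\infty$. Let $\{\lambda_n\}$ be bounded with $\lambda_{n+1}/\lambda_n\to1$, and suppose that*
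$$\ell:=\liminf_{n\to\infty}\lambda_n^{p/(p-2)}/a_n>0 .$$
*Then there are a linear $\alpha$-inverse strongly monotone $A$, a maximal monotone $B$ and a point $v\in\Omega$ with the following property. For every large $n_0$, algorithm (2) started at $n_0$ from suitable points does not converge to $\Pi_\Omega v=v$. If $\ell=\infty$, these iterates are unbounded.*

*Proof* *Step 1. Reduction to the plane.* Choose disjointly supported unit vectors $f_1,f_2\in E$. Define $\iota:\ell_p^2\to E$ and $P:E\to\ell_p^2$ by
$$\iota x=x_1f_1+x_2f_2,\qquad Pf=(\langle f,Jf_1\rangle,\langle f,Jf_2\rangle).$$
Then $\iota$ and $P^*$ are isometries, $P\iota$ is the identity, and $J\iota=P^*J$. So an example $(A,B,v)$ in $\ell_p^2$ gives one in $E$: take $P^*AP$, a maximal monotone extension of $P^*BP$, and $\iota v$.

We may therefore assume $E=\ell_p^2$. With the signed power $t^{\langle k\rangle}=|t|^k\operatorname{sgn}t$, we have
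$$Jx=\|x\|^{2-p}\big(x_1^{\langle p-1\rangle},x_2^{\langle p-1\rangle}\big).$$
Put $\nu=1/(p-1)\in(0,1)$.

*Step 2. A scalar map.* For $h>0$ and $0\le Y<1$, let $\Phi_h(Y)$ be the unique solution $Z\ge0$ of
$$Z+hZ^\nu=Y^\nu-Y .$$
It is jointly continuous in $(h,Y)$ and nonincreasing in $h$. For $Y>0$ we have $0<\Phi_h(Y)<h^{1-p}Y$, and $\Phi_h(Y)/Y\to h^{1-p}$ as $Y\to0$. Set
$$F_h(Y)=(1+2\mu)\big((1-b)\Phi_h(Y)-bY\big).$$

Choose $h_*$ with $(1+2\mu)((1-b)h_*^{1-p}-b)=1$. Then there is $\overline Y\in(0,1)$ such that $0<F_{h_*}(Y)<Y$ on $(0,\overline Y]$. Fix $h<h_*$ so close to $h_*$ that $\max_{[0,\overline Y]}F_h<\overline Y$. Then $F_h>0$ on $(0,\overline Y]$, and $F_h(Y)>Y$ on some interval $(0,Y_1]$ with $Y_1<\overline Y$. Choose $\underline Y>0$ smaller than both $Y_1$ and $\min_{[Y_1,\overline Y]}F_h$. The interval $I=[\underline Y,\overline Y]$ then satisfies
$$F_h(I)\subset\operatorname{int}I. \tag{15}$$

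*Step 3. The operators.* Let $\eta>0$ be small. Choose $L\in(0,1/\alpha]$ such that $\varrho_n:=(L\lambda_n)^{1/(p-2)}\le\eta$ for all $n$. Let $g(t)=h+\eta t/(1+t)$ and $C=\{x:x_1\ge0\}$, and define
$$Ax=L(0,x_2),\qquad Bx=L\big(-\tfrac12g'(x_1)x_2^2,\ g(x_1)x_2\big)+N_C(x),\qquad v=(1,0).$$
The map $A$ is $\alpha$-inverse strongly monotone. On $C$, the Jacobian of the single-valued part of $B$ has symmetric part
$$L\operatorname{diag}\big(-\tfrac12g''(x_1)x_2^2,\ g(x_1)\big)\ge0 .$$
So $B$ is maximal monotone by Lemma 2.2. Clearly $v\in\Omega$.

Take any $n_0$ such that $a_n\le\eta^2$ and $|\varrho_n/\varrho_{n-1}-1|\le\eta$ for all $n\ge n_0$.

*Step 4. The oscillation persists.* Write $Jw_n=(1+V_n,X_n)$ and
$$\Xi_n=\frac{(1+2\mu)(-1)^nX_n}{(1+V_n)\varrho_n^{p-1}} .$$
Start with $V_{n_0-1}=V_{n_0}=0$ and $\Xi_{n_0-1},\Xi_{n_0}\in I$. We show by induction that, if $\eta$ is small enough, then for all $n\ge n_0$,
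$$0\le(1-\eta)V_{n-1}\le V_n\le V_{n-1}+\eta,\qquad\Xi_{n-1},\Xi_n\in I. \tag{16}$$
In this step, $O(\cdot)$ and $o(1)$ refer to $\eta\to0$. Their bounds depend only on $p,\mu,b,h$ and $I$, and not on $n$.

Assume (16) for $n$. Write $Jy_n=(1+V_n',X')$, $Jz_n=(1+V'',X'')$ and $z_n=(\zeta_1,\zeta_2)$. By (16),
$$V_n'=V_n+\mu(V_n-V_{n-1})\ge\Big(1-\frac{\mu\eta}{1-\eta}\Big)V_n\ge0. \tag{17}$$
Also by (16), the ratio of any two of $1+V_{n-1}$, $1+V_n$, $1+V_n'$ and $\|y_n\|=\|Jy_n\|$ is $1+o(1)$. Define
$$Y=\frac{(-1)^nX'}{\|y_n\|\varrho_n^{p-1}},\qquad Z=\frac{(-1)^{n+1}X''}{\|z_n\|\varrho_n^{p-1}} .$$
Then
$$Y=\frac{(1+\mu)\Xi_n+\mu\Xi_{n-1}}{1+2\mu}+o(1),$$
so $Y$ lies within $o(1)$ of $I$.

The first coordinate of the inclusion defining $z_n$ gives $V''\ge V_n'$. Hence $z_n\neq0$ and $\zeta_1>0$, and the normal cone is inactive. By the formula for $J$, the second coordinate of $y_n$ is $(-1)^n\varrho_n\|y_n\|Y^\nu$, and $\zeta_2=(-1)^{n+1}\varrho_n\|z_n\|Z^{\langle\nu\rangle}$. Since $L\lambda_n=\varrho_n^{p-2}$, the two coordinates of the inclusion read
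$$V''-V_n'=\frac\eta2\,\varrho_n^{p}\,\frac{\|z_n\|^2}{(1+\zeta_1)^2}\,|Z|^{2\nu},\qquad Z+g(\zeta_1)Z^{\langle\nu\rangle}=\frac{\|y_n\|}{\|z_n\|}(Y^\nu-Y). \tag{18}$$

We have $\|z_n\|\ge1+V''\ge1+V_n'$, so the second equation gives $0<Z=O(1)$. Consequently, both $\zeta_1$ and $1+V''$ equal $\|z_n\|(1+o(1))$. The first equation then gives $V''-V_n'=O(\eta^{p+1})$, and hence $\|z_n\|/\|y_n\|=1+o(1)$. As $|g-h|\le\eta$, we obtain
$$Z=\Phi_h(Y)+o(1).$$
In particular, $Z$ is bounded away from $0$.

Also $\|z_n\|\ge\max\{1,\zeta_1\}$, so $\|z_n\|/(1+\zeta_1)\ge1/2$. By (18), for small $\eta$ the number $d_n=c_n(V''-V_n')$ satisfies
$$\kappa\lambda_n^{p/(p-2)}\le d_n\le(1-\mu)\eta, \tag{19}$$
where $\kappa>0$ depends on $\eta$ and $L$ but not on $n$.

The last line of (2) gives
$$V_{n+1}=(1-a_n)V_n'+d_n,\qquad X_{n+1}=bX'+c_nX''. \tag{20}$$
By (16) and (19), $V_{n+1}\le V_n+\eta$. If $\eta\le(1-\mu)/(1+\mu)$, then (17) and $a_n\le\eta^2$ give $V_{n+1}\ge(1-\eta)V_n$. Thus $(1+V_{n+1})/(1+V_n)=1+o(1)$, and (20) yields
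$$\Xi_{n+1}=(1+2\mu)\big((1-b)Z-bY\big)+o(1)=F_h(Y)+o(1).$$
By (15) and compactness, $\Xi_{n+1}\in I$ when $\eta$ is small. This completes the induction. We now fix such an $\eta$.

*Step 5. The drift.* Summing the first identity in (20) gives
$$V_{N+1}-\mu V_N=\sum_{n=n_0}^N(d_n-a_nV_n').$$
Suppose that $\{w_n\}$ is bounded. Then the left side is bounded. Divide by $\sum_{n=n_0}^Na_n$, which tends to infinity, and use (19). We obtain
$$\limsup V_n'\ge\kappa\ell .$$
This is impossible if $\ell=\infty$. If $\ell<\infty$, it shows that $V_n\not\to0$, so $w_n\not\to v$. □

**Corollary 3.8** *Let $2<p<\infty$, and let $E$ be an $L_p$ space of dimension at least two. Assume (13) with $b\ge4\mu/(1+\mu)^2$. Let $\lambda_n=\lambda n^{-s}$ and $a_n=an^{-t}$, where $s\ge0$, $t>0$, $\lambda>0$ and $0<a<1-b$. The following are equivalent.*

1. *For every inverse strongly monotone $A$ and maximal monotone $B$ with $\Omega\ne\emptyset$, every $v$, every starting index and all starting points, algorithm (2) converges strongly to $\Pi_\Omega v$.*
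2. *$s<t\le1$ and $t<\dfrac{sp}{p-2}$.*

*Proof* Corollary 3.5 shows that the second statement implies the first. For the converse, let $f$ be a unit vector. For iterates of the form $w_n=U_nf$, write $U_n'=U_n+\mu(U_n-U_{n-1})$.

*Case 1: $t>1$.* Take $A=B=0$ and $v=0$. Start with $U_{n_0-1}=U_{n_0}=1$, where $\sum_{n\ge n_0}a_n\le(1-\mu)/5$. Then
$$U_{n+1}-\mu U_n=1-\mu-\sum_{k=n_0}^na_kU_k' .$$
By induction, $U_n\in[1/2,3/2]$ for all $n$. So $w_n\not\to0=\Pi_\Omega v$.

*Case 2: $t\le1$ and $t\le s$.* Take $Ax=\langle x,Jf\rangle Jf$, $B=0$ and $v=f$. Then
$$U_{n+1}-U_n'=a_n(1-U_n')-c_n\lambda_nU_n' .$$
Convergence to a point of $\Omega$ would force $U_n\to0$. The left side would then have bounded partial sums. Since $\lambda_n=O(a_n)$, the right side would eventually exceed $a_n/2$, which contradicts $\sum a_n=\infty$.

*Case 3: $sp/(p-2)\le t\le1$.* Theorem 3.7 applies. □

The obstruction in Case 2 is elementary; a scalar example of the same kind appears in [25, Lemma 5.1]. Case 3 is the one caused by the geometry of $L_p$.

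## 4 Applications

In this section, $E$ is $q$-uniformly convex and smooth, and
$$\mu_n=\mu=\tfrac13,\qquad b_n=\tfrac34,\qquad a_n=\tfrac1{8n},\qquad c_n=\tfrac14-a_n,\qquad\lambda_n=n^{-s}. \tag{21}$$

### 4.1 Application to convex minimization

**Corollary 4.1** *Let $f:E\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $g:E\to\mathbb R$ be convex and differentiable, with $\|\nabla g(x)-\nabla g(y)\|\le H\|x-y\|^\nu$ for some $H>0$ and $\nu\in(0,1]$. Suppose that $f+g$ has a minimizer and that $1-(1+\nu)/q<s<1$. Then (2), with $A=\nabla g$, $B=\partial f$ and parameters (21), converges strongly to the generalized projection of $v$ onto the set of minimizers.*

*Proof* Convexity and Hölder continuity give
$$\langle z-x,\nabla g(y)\rangle\ge g(z)-g(x)-\tfrac{H}{1+\nu}\|z-y\|^{1+\nu},\qquad\langle z-x,\nabla g(x)\rangle\le g(z)-g(x).$$
So $A$ is of class $(1+\nu,H/(1+\nu))$, and Corollary 3.5 applies with $t=1$. □

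For example, let $g(x)=\frac12\|Tx-y\|^2$, where $T$ is a bounded linear map from $L_p$, $p>2$, into a Hilbert space. Then any $s\in(1-2/p,1)$ may be used, without knowledge of $\|T\|$.

### 4.2 Application to variational inequalities

**Corollary 4.2** *Let $C\subset E$ be nonempty, closed and convex. Let $A:E\to E^*$ be continuous, monotone and of at most linear growth. Suppose that the set*
$$\Omega=\{u\in C:\langle x-u,Au\rangle\ge0\ \ \forall x\in C\}$$
*is nonempty and that $1-1/q<s<1$. Then (2), with $B=N_C$ and parameters (21), converges strongly to $\Pi_\Omega v$.*

*Proof* Apply Corollary 3.5 with $\beta=1$ and $t=1$. □

### 4.3 Conclusion

Algorithm (2) converges strongly in every uniformly convex and smooth space under conditions (C1)–(C4). Within this class, 2-uniform convexity is necessary if steps bounded away from zero are to work for all inverse strongly monotone problems with constant inertia and relaxation. In $L_p$, $p>2$, Corollary 3.8 determines all admissible power-type step sizes and anchor weights for these problems.

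Sharpness of the window has been proved only for $\beta=2$ in $L_p$. We do not claim that (C3) or (C4) is necessary, and we have not established rates of convergence.
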